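\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\T}{\mathbb T}
\newcommand{\F}{\mathcal F}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A necessary and sufficient maximum principle\\ for Zakai's equation with a resolving sensor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the control, with a linear cost, of Zakai's equation on a torus,
\[
d\rho_t=L(t,u_t)^*\rho_t\,dt+\rho_t\,dM_t,\qquad M=\sum\nolimits_j h_jW_j .
\]
The operator $L$ is uniformly elliptic. Its coefficients are deterministic and smooth in space, and all of them may depend on the control. The sensor $(h_j)$ is smooth and uncontrolled. No convexity is assumed.

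An optimal control satisfies the maximum condition and also an orthogonality relation between the state and the martingale part of the adjoint process. We prove that these two conditions imply global optimality if the sensor is resolving, that is, if $1,h_1,h_2,\dots$ span a dense space of continuous functions. For any smooth sensor, finite dimensional ones included, they bound the excess cost by the error with which this span approximates smooth functions.

The characterization extends to semilinear SPDEs with deterministic data and uncontrolled noise that approximately spans the control directions. In that class we show that the maximum condition alone is not sufficient, even for additive noise with injective covariance.
\end{abstract}

\section{Introduction}

Consider the linear stochastic partial differential equation (SPDE)
\begin{equation}\label{zakai}
d\rho_t=L(t,u_t)^*\rho_t\,dt+\sum_{j\ge1}h_j\rho_t\,dW_j(t),\qquad 0\le t\le T,
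\end{equation}
on the torus $\T=\mathbb R^d/\mathbb Z^d$, and the problem of minimizing
\begin{equation}\label{cost}
J(u)=\E\Big[\int_0^T\ip{\rho_t}{f(t,u_t)}\,dt+\ip{\rho_T}{g}\Big].
\end{equation}
This is the separated form of a partially observed control problem. A hidden diffusion $X$ has generator $L(t,u_t)$, and the controller sees the signals $h_j(X_t)$ in independent white noises. Under the reference measure the observations become the Brownian motions $W_j$, and $\rho_t$ is the unnormalized conditional density of $X_t$; see \cite{FP,Be}.

Maximum principles for partially observed diffusions were proved by Bensoussan \cite{Be}, Zhou \cite{Zh} and Tang \cite{Ta}; see \cite{BBST,QYCZ} for recent variants. Al-Hussein \cite{Al12} treated linear SPDEs with linear cost, driven by an infinite dimensional martingale in any continuous filtration. His control domain need not be convex, and the control may enter the martingale part. These principles are necessary conditions. The usual converse requires a Hamiltonian that is concave in the state and the control, as in \cite{OPZ,YZ}, and this fails for \eqref{zakai} because the control multiplies the state. The criteria of \cite{DV}, and those of \cite{CF} for finite chains, involve the value function. Without convexity, successive approximation schemes such as that of \cite{KSS} are not guaranteed to reach an optimal control.

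We ask whether optimality can be decided from the state and the adjoint process of the given control alone. We assume smooth deterministic coefficients, uniform ellipticity and an uncontrolled sensor. Let $(y,z,N)$ solve the adjoint equation, where $z_j$ is the integrand of $dW_j$. The results are the following.
\begin{itemize}
\item Every optimal control satisfies the maximum condition and the relation $\ip{\rho_t}{z_j(t)}=0$ for all $j$.
\item If the span of $1,h_1,h_2,\dots$ is dense in $C(\T)$, every control satisfying these two conditions is globally optimal (Theorem~\ref{main}). The control domain is any separable metric space, and the channels $h_j$ may be arbitrarily weak.
\item If the span contains the trigonometric polynomials of degree at most $n$, such a control is optimal up to $C_rn^{-r}$ for every $r$. The constant involves the sensor only through an upper bound for its derivatives.
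\item The same characterization holds for semilinear SPDEs with deterministic data whose uncontrolled noise approximately spans the control directions (Theorem~\ref{semi}). In that class the second condition cannot be dropped (Theorem~\ref{counter}).
\end{itemize}

The orthogonality relation comes from the setting of \cite{Al12}. Adding a known signal $c_t$ to the observation replaces $h$ by $h+c_t$ and does not change the value. We may therefore treat $c$ as a second control, which sits in the martingale part. Our two conditions together are the maximum principle of this enlarged problem.

Parts of the argument have well known ancestors. The relation between the adjoint process and the volatility of the remaining cost is familiar when the value function is smooth \cite{Bi,YZ}. If the controlled drift lies in the range of the noise coefficient, with a bounded preimage, Girsanov's theorem turns this relation into a verification theorem \cite{DV,EPQ,FT}. For fully observed non-degenerate diffusions, see also \cite{Ha} on Markov controls and \cite{De} on uniqueness for Lipschitz forward--backward systems. The range condition generally fails for \eqref{zakai}, where the control differentiates $\rho$ and the noise only multiplies it. We use a change of measure to make the state of the given control follow the state of a competitor approximately, as in the support theorem \cite{SV}. The required drifts may diverge as the approximation improves, but their size does not enter the final estimate. A similar feature underlies the uniqueness theorem of \cite{Jia} for scalar backward equations. We need no regularity of the value function.

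Section~\ref{s2} fixes notation, Section~\ref{s3} states the problem, and Section~\ref{s4} introduces the adjoint equation. The main theorem is proved in Section~\ref{s5}. Section~\ref{s6} treats semilinear equations, and Section~\ref{s7} shows the limits of the results.

\section{Basic definitions and notation}\label{s2}

A \emph{basis} is a filtered probability space $(\Omega,\F,(\F_t),\PP)$ with a sequence $W=(W_j)$ of independent $(\F_t)$-Brownian motions. We assume the usual conditions and that every martingale has a continuous version. The filtration may be larger than that of $W$. The abbreviation a.e.\ refers to $dt\otimes d\PP$, and a dot denotes the scalar product of $\ell^2$.

For a bounded predictable $\ell^2$-valued process $\gamma$, put
\begin{equation}\label{gir}
\mathcal E^\gamma_t=\exp\Big(\int_0^t\gamma\cdot dW-\frac12\int_0^t|\gamma|^2ds\Big),\qquad
\PP^\gamma=\mathcal E^\gamma_T\,\PP,\qquad W^\gamma=W-\int_0^\cdot\gamma\,ds .
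\end{equation}
By Girsanov's theorem, $(\PP^\gamma,W^\gamma)$ is again a basis, and $\PP^\gamma=\PP$ on $\F_0$. Martingales orthogonal to $W$ remain local martingales under $\PP^\gamma$.

We write $\ip\cdot\cdot$ for the scalar product of $L^2(\T)$ and $\|\cdot\|_k$ for the norm of $H^k(\T)$.

\begin{defn}
A \emph{sensor} is a sequence $h=(h_j)$ of functions on $\T$ such that $|h|_k^2:=\sum_j\|h_j\|_{C^k}^2<\infty$ for every $k$. Let $\mathcal H$ be the linear span of $1,h_1,h_2,\dots$. For an integer $m>d/2$ put
\[
\delta_m(h)=\sup_{\|\psi\|_m\le1}\ \inf_{\varphi\in\mathcal H}\|\psi-\varphi\|_\infty .
\]
The sensor is \emph{resolving} if $\mathcal H$ is dense in $C(\T)$, or equivalently if $\delta_m(h)=0$.
\end{defn}

Finite dimensional observations correspond to $h_j=0$ for large $j$. If $\mathcal H$ contains the trigonometric polynomials of degree at most $n$, truncation of Fourier series gives
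\begin{equation}\label{trig}
\delta_m(h)\le Cn^{d/2-m}.
\end{equation}

A blurred and noisy image of any nonempty open set $O\subset\T$ is a resolving sensor. Indeed, let $G$ be a periodic heat kernel, let $(e_j)$ be an orthonormal basis of $L^2(O)$, and put $h_j(x)=\int_OG(\xi-x)e_j(\xi)\,d\xi$. If a signed measure $\mu$ annihilates every $h_j$, then $G*\mu$ vanishes on $O$. By analyticity it vanishes everywhere, so $\mu=0$.

We use the variational theory of SPDEs on a Gelfand triple $(V,K,V')$ \cite{KR}. For a bounded coercive operator and Lipschitz coefficients it gives a unique solution, continuous in $K$, together with It\^o's formula for $|\cdot|_K^2$ and the resulting moment estimates.

\section{Statement of the control problem}\label{s3}

Let $U$ be a separable metric space, and let
\[
L(t,v)\phi=\frac12\sum_{i,k}a_{ik}(t,x,v)\,\partial_i\partial_k\phi+b(t,x,v)\cdot\nabla\phi .
\]
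We impose the following assumptions.

\smallskip\noindent
(i) The functions $a,b,f$ on $[0,T]\times\T\times U$ are deterministic, measurable, continuous in $v$ and smooth in $x$. They and each of their $x$-derivatives are bounded. The matrix $a$ is symmetric and uniformly positive definite.

\smallskip\noindent
(ii) The functions $g$ and $\rho_0$ are smooth, $\rho_0>0$, and $h$ is a sensor.

\smallskip
An \emph{admissible control} is a predictable $U$-valued process. It is \emph{optimal} if it minimizes \eqref{cost} among all admissible controls. Constants denoted by $C$ do not depend on the control or on the basis.

\begin{lem}\label{state}
For every admissible control, \eqref{zakai} has a unique solution. It is strictly positive and continuous in every $H^k$. The process
\[
\Lambda_t=\big(\partial^\alpha\rho_t/\rho_t\big)_{|\alpha|\le2}
\]
is continuous in $H^m$, and for all $k,m,p$,
\begin{equation}\label{mom}
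\E\sup_t\|\rho_t\|_k^p\le C,\qquad \sup_t\E\|\Lambda_t\|_m^p\le C .
\end{equation}
The two constants involve $h$ only through upper bounds for $|h|_k$ and $|h|_{m+d+3}$, respectively.
\end{lem}

\begin{proof}
The operator $L^*$ is coercive on $(H^{k+1},H^k,H^{k-1})$. This gives existence, uniqueness and the first bound.

With $M=\sum h_jW_j$, the function $w=e^{-M}\rho$ solves the pathwise equation
\[
\partial_tw=e^{-M}L^*(e^Mw)-\tfrac12|h|^2w .
\]
Hence $\rho>0$ by the parabolic minimum principle.

Write $L^*\rho=\frac12\operatorname{div}(a\nabla\rho)+\operatorname{div}(b'\rho)$. Integration by parts shows that the drift of $\int_\T\rho^{-p}dx$ is
\[
\int_\T\Big(-\frac{p(p+1)}2\rho^{-p-2}\,a\nabla\rho\cdot\nabla\rho-(p+1)\rho^{-p}\operatorname{div}b'+\frac{p(p+1)}2|h|^2\rho^{-p}\Big)dx .
\]
This is at most $C\int_\T\rho^{-p}dx$. Localization and Gronwall's inequality give $\sup_t\E\int_\T\rho_t^{-p}dx\le C$.

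The derivatives of $\Lambda$ of order at most $m$ are polynomials in $1/\rho$ and in the derivatives of $\rho$ of order at most $m+2$. The second bound follows from H\"older's inequality and the embedding $H^{m+d+3}\subset C^{m+2}$.
\end{proof}

A \emph{step strategy} $\mathfrak v$ is a rule that takes finitely many values in $U$ and is constant on each interval $(t_i,t_{i+1}]$ of a finite partition. Its value on that interval is a Borel function of the path of $W$ on $[0,t_i]$. Its cost $J(\mathfrak v)$ is the same on every basis. Put $J^*=\inf_{\mathfrak v}J(\mathfrak v)$.

\begin{lem}\label{value}
On every basis, the infimum of $J$ over the admissible controls equals $J^*$.
\end{lem}

\begin{proof}
Every admissible control is a limit, in $dt\otimes d\PP$ measure, of adapted step processes with finitely many values \cite[Section~3.2]{Kr}. The cost is continuous under this convergence, by the energy estimate and dominated convergence. It therefore suffices to consider a control with $\F_{t_i}$-measurable values $v_i$, $0\le i<n$, in a finite set $U_0$.

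By pathwise uniqueness, its total cost is $\Phi_n(W,v_0,\dots,v_{n-1})$ for a fixed integrable functional $\Phi_n$. Define $\Phi_i$ backwards: integrate $\Phi_{i+1}$ over the Brownian increments on $[t_i,t_{i+1}]$, then minimize over $v_i\in U_0$. These increments are independent of $\F_{t_i}$, so the expected cost is at least $\Phi_0$. The successive minimizers form a step strategy of cost $\Phi_0$.
\end{proof}

\section{Adjoint equation}\label{s4}

For $v\in U$ and $c\in\ell^2$ define the \emph{Hamiltonian}
\[
H(t,\rho,v,c,y,z)=-\ip{\rho}{L(t,v)y+f(t,v)+(h+c)\cdot z}.
\]
The usual Hamiltonian is its value at $c=0$. The adjoint equation of a control $u$ is
\begin{equation}\label{adj}
dy_t=-\big[L(t,u_t)y_t+f(t,u_t)+h\cdot z_t\big]dt+z_t\cdot dW_t+dN_t,\qquad y_T=g,
\end{equation}
where $N$ is a continuous martingale orthogonal to $W$, with $N_0=0$.

We use the theorem of \cite{Al09}. A backward equation of this form, with a bounded coercive predictable operator, a Lipschitz driver and square integrable data, has a unique square integrable solution $(y,z,N)$.

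\begin{lem}\label{adjlem}
Equation \eqref{adj} has a unique solution, and for every $k$,
\[
\sup_t\|y_t\|_k\le C\ \text{ a.s.},\qquad \E\int_0^T\sum_j\|z_j\|_k^2\,dt\le C .
\]
The constant involves $h$ only through an upper bound for $|h|_k$.
\end{lem}

\begin{proof}
Apply the cited theorem on $(H^{k+1},H^k,H^{k-1})$. It\^o's formula gives, for $s\le t$,
\[
\E\Big[\|y_t\|_k^2+\frac12\int_t^T\sum_j\|z_j\|_k^2dr\,\Big|\,\F_s\Big]\le\|g\|_k^2+C\int_t^T\big(1+\E[\|y_r\|_k^2\mid\F_s]\big)dr .
\]
Use Gronwall's inequality in $t$, and then set $t=s$.
\end{proof}

Let $v$ be admissible and let $c$ be bounded and predictable. Let $\rho'$ solve \eqref{zakai} with control $v$ and with $h+c_t$ in place of $h$, and denote its cost by $J(v,c)$. Omitting the time variable, It\^o's formula gives
\begin{equation}\label{prod}
\begin{split}
d\ip{\rho'}{y}={}&\ip{\rho'}{(L(v)-L(u))y-f(u)+c\cdot z}\,dt\\
&+\sum_j\ip{\rho'}{(h_j+c_j)y+z_j}\,dW_j+\ip{\rho'}{dN}.
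\end{split}
\end{equation}
The stochastic integrals are martingales. Hence $J(u)=\E\ip{\rho_0}{y_0}$, and
\begin{equation}\label{incr}
J(v,c)-J(u)=\E\int_0^T\big[H(t,\rho',u,0,y,z)-H(t,\rho',v,c,y,z)\big]dt .
\end{equation}

\section{Main results}\label{s5}

Let $u$ be admissible, with state $\rho$ and adjoint process $(y,z,N)$. Consider the conditions
\begin{gather}
H(t,\rho_t,v,0,y_t,z_t)\le H(t,\rho_t,u_t,0,y_t,z_t)\quad\text{for all }v\in U,\ \text{a.e.},\tag{P}\\
\ip{\rho_t}{z_j(t)}=0\quad\text{for all }j,\ \text{a.e.}\tag{O}
\end{gather}
Together they say that $(u_t,0)$ maximizes $H$ over $U\times\ell^2$.

\begin{thm}\label{main}
Assume (i)--(ii).
\begin{itemize}
\item[(a)] If $u$ is optimal, then (P) and (O) hold.
\item[(b)] If (P) and (O) hold, then for every integer $m>d/2$,
\[
J(u)-J^*\le C_m\,\delta_m(h).
\]
The constant $C_m$ involves the sensor only through an upper bound for $|h|_{m+d+3}$.
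\item[(c)] If the sensor is resolving, then $u$ is optimal if and only if (P) and (O) hold.
\end{itemize}
\end{thm}

By \eqref{trig}, part (b) gives the rate $n^{-r}$ stated in the introduction. The proof is divided into lemmas. The first is the usual spike argument.

\begin{lem}\label{necP}
An optimal control satisfies (P).
\end{lem}

\begin{proof}
Fix $v\in U$ and put
\[
D_t=(L(t,v)-L(t,u_t))y_t+f(t,v)-f(t,u_t),\qquad S=\{(t,\omega):\ip{\rho_t}{D_t}<0\}.
\]
Divide $[0,T]$ into $n$ equal intervals $I_i$. Let $u^i$ equal $v$ on $S\cap(I_i\times\Omega)$ and $u$ elsewhere. Its state satisfies $\E\sup_t\|\rho^i_t-\rho_t\|_0^2\le Cn^{-2}$, and $\|D_t\|_0\le C$ by Lemma~\ref{adjlem}. Summing \eqref{incr} over $i$ gives
\[
0\le\sum_i\big(J(u^i)-J(u)\big)\le\E\int_0^T1_S\ip{\rho_t}{D_t}\,dt+\frac Cn .
\]
Thus $S$ is null. Let $v$ run through a countable dense set and use continuity in $v$.
\end{proof}

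\begin{lem}\label{necO}
An optimal control satisfies (O).
\end{lem}

\begin{proof}
Let $c$ be bounded and predictable, and let $\eps\in\mathbb R$. The process $u$ is also admissible on the basis $(\PP^{\eps c},W^{\eps c})$. Let $\rho^\eps$ be its state there. By It\^o's formula, $\rho'=\mathcal E^{\eps c}\rho^\eps$ solves \eqref{zakai} on the original basis with $h+\eps c$ in place of $h$.

Hence $J(u,\eps c)$ is the cost of $u$ on the new basis. By Lemma~\ref{value} it is at least $J^*=J(u)$. Now \eqref{incr} gives
\[
\eps\,\E\int_0^T\ip{\rho'_t}{c_t\cdot z_t}\,dt\ge0 .
\]
As $\eps\to0$ we have $\E\sup_t\|\rho'_t-\rho_t\|_0^2\to0$. Taking both signs of $\eps$ yields $\E\int_0^T\ip{\rho_t}{c_t\cdot z_t}\,dt=0$. Since $c$ is arbitrary, (O) follows.
\end{proof}

We turn to sufficiency. Fix an admissible control $u$, a step strategy $\mathfrak v$ and a number $\eta>0$.

For a bounded predictable $\gamma$, write $\wt\PP=\PP^\gamma$ and $\wt W=W^\gamma$. Let $v=\mathfrak v(\wt W)$ be the strategy applied to $\wt W$. Let $\wt\rho$ be its state on the basis $(\wt\PP,\wt W)$, and let $\wt\Lambda$ be the corresponding process of Lemma~\ref{state}. These are non-anticipating functionals of $\wt W$, so their law under $\wt\PP$ does not depend on $\gamma$. Put
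\begin{equation}\label{psi}
\psi_t=\frac{(L(t,v_t)-L(t,u_t))^*\wt\rho_t}{\wt\rho_t}=\Psi(t,v_t,u_t)\,\wt\Lambda_t .
\end{equation}
Here $\Psi$ is a row of smooth coefficients, and $\|\Psi(t,v,v')\Lambda\|_m\le C\|\Lambda\|_m$.

\begin{lem}\label{drift}
There are bounded predictable processes $\kappa$ and $\gamma$, with values in $\mathbb R$ and $\ell^2$, such that $\varphi_t=\kappa_t+\gamma_t\cdot h$ satisfies
\[
\wt\E\int_0^T\|\varphi_t-\psi_t\|_\infty^2\,dt\le C(\delta_m(h)+\eta)^2 .
\]
The constant is independent of $\mathfrak v$ and $\eta$.
\end{lem}

\begin{proof}
The unit ball of $H^m$ is relatively compact in $C(\T)$. So there is a finite set $F\subset\mathcal H$ such that every point of the ball is within uniform distance $\delta_m(h)+\eta$ of $F$. Fix a representation of each element of $F$ as a finite combination of $1,h_1,h_2,\dots$.

The process $\psi$ depends on $\gamma$, so we introduce a delay. Take a partition $(s_i)$ of mesh at most $1/n$ that refines the partition of $\mathfrak v$. Suppose that $\gamma$ is defined on $[0,s_i]$. Then $\wt W$ is defined there, and it determines $\wt\Lambda_{s_i}$ and the value of $v$ on $(s_i,s_{i+1}]$. For $t$ in that interval put
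\[
s(t)=s_i,\qquad \psi^n_t=\Psi(t,v_t,u_t)\,\wt\Lambda_{s_i},\qquad \lambda_t=\|\psi_t^n\|_m .
\]
If $0<\lambda_t\le n$, let $\varphi_t$ be $\lambda_t$ times the first element of $F$ that is uniformly closest to $\psi_t^n/\lambda_t$. Otherwise let $\varphi_t=0$. This defines bounded predictable $\kappa$ and $\gamma$ on $[0,s_{i+1}]$, and by induction on $[0,T]$.

By construction,
\[
\|\varphi_t-\psi_t\|_\infty\le C\big(\delta_m(h)+\eta+1_{\{C\|\wt\Lambda_{s(t)}\|_m>n\}}\big)\|\wt\Lambda_{s(t)}\|_m+C\|\wt\Lambda_t-\wt\Lambda_{s(t)}\|_m .
\]
The right side involves only $\wt\Lambda$, whose law under $\wt\PP$ does not depend on $n$. Its paths are continuous and \eqref{mom} holds. The claim therefore follows for $n$ large.
\end{proof}

With this choice of $\kappa$ and $\gamma$, put
\[
\widehat\rho_t=\rho_t\exp\int_0^t\kappa_s\,ds,\qquad e_t=\|\varphi_t-\psi_t\|_\infty,\qquad B_t=\int_0^te_s\,ds .
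\]
The next lemma says that the rescaled state of $u$ follows the state of $\mathfrak v$.

\begin{lem}\label{ratio}
Almost surely, $e^{-B_t}\le\widehat\rho_t/\wt\rho_t\le e^{B_t}$ on $\T$ for all $t$.
\end{lem}

\begin{proof}
Write $L=L(t,u_t)$. By \eqref{zakai} and \eqref{psi},
\[
d\widehat\rho=(L^*\widehat\rho+\varphi\widehat\rho)\,dt+\widehat\rho\,h\cdot d\wt W,\qquad
d\wt\rho=(L^*\wt\rho+\psi\wt\rho)\,dt+\wt\rho\,h\cdot d\wt W .
\]
In the quotient $R=\widehat\rho/\wt\rho$ the stochastic integrals and the It\^o corrections cancel. Thus
\[
\partial_tR=\frac{L^*(R\wt\rho)-RL^*\wt\rho}{\wt\rho}+(\varphi-\psi)R,\qquad R_0=1 .
\]
The first term on the right is $\frac12\sum a_{ik}\partial_i\partial_kR$ plus a term linear in $\nabla R$. It is nonpositive at a spatial maximum of $R$ and nonnegative at a minimum. The functions $\max R_t$ and $\min R_t$ are absolutely continuous, so for almost every $t$,
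\[
\frac d{dt}\log\max R_t\le e_t,\qquad \frac d{dt}\log\min R_t\ge-e_t .\qedhere
\]
\end{proof}

\begin{lem}\label{compare}
If $u$ satisfies (P) and (O), then
\[
J(u)\le J(\mathfrak v)+C\,\wt\E\Big[\mu\,B_T\Big(1+\int_0^T\|\psi_t\|_\infty dt\Big)\Big],\qquad \mu=\sup_t\ip{\wt\rho_t}{1}.
\]
The constant does not depend on $\kappa$ or $\gamma$.
\end{lem}

\begin{proof}
Take $\rho'=\rho$ in \eqref{prod}. By (O), the coefficient of $dW_j$ is $\ip{\rho}{h_jy}$. Substituting $dW=d\wt W+\gamma\,dt$ gives
\begin{equation}\label{key}
d\ip{\widehat\rho}{y}=\ip{\widehat\rho}{\varphi y-f(u)}\,dt+d(\text{local $\wt\PP$-martingale}).
\end{equation}
This is the only use of (O). It removes the term $\gamma\cdot\ip{\widehat\rho}{z}$, for which we have no bound.

Let $\tau=T\wedge\inf\{t:B_t\ge1\}$. By Lemma~\ref{ratio}, on $[0,\tau]$ we have
\begin{equation}\label{close}
\widehat\rho_t\le3\wt\rho_t,\qquad |\widehat\rho_t-\wt\rho_t|\le2B_t\,\wt\rho_t .
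\end{equation}
Lemma~\ref{adjlem} bounds $y$ in $C^2(\T)$ almost surely, so the same bound holds under $\wt\PP$. The local martingale in \eqref{key}, stopped at $\tau$, is dominated by a multiple of $\mu$. It is therefore a martingale, and
\begin{equation}\label{rep}
J(u)=\wt\E\Big[\ip{\widehat\rho_\tau}{y_\tau}+\int_0^\tau\ip{\widehat\rho}{f(u)-\varphi y}\,dt\Big].
\end{equation}

For $t\le\tau$ we use, in turn, \eqref{close}, \eqref{psi}, \eqref{close} and (P):
\begin{align*}
\ip{\widehat\rho}{\varphi y}
&\ge\ip{\wt\rho}{\psi y}-C\mu\,(e_t+B_t\|\psi_t\|_\infty),\\
\ip{\wt\rho}{\psi y}&=\ip{\wt\rho}{(L(v)-L(u))y}\\
&\ge\ip{\widehat\rho}{(L(v)-L(u))y}-C\mu B_t\\
&\ge\ip{\widehat\rho}{f(u)-f(v)}-C\mu B_t .
\end{align*}
Condition (P) applies to $\widehat\rho_t$ because it is a positive scalar multiple of $\rho_t$. After one more use of \eqref{close}, the integrand in \eqref{rep} is at most
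\[
\ip{\wt\rho_t}{f(t,v_t)}+C\mu\,\big(e_t+B_t(1+\|\psi_t\|_\infty)\big).
\]

For the remaining term we claim that
\[
\ip{\widehat\rho_\tau}{y_\tau}\le\int_\tau^T\ip{\wt\rho_t}{f(t,v_t)}\,dt+\ip{\wt\rho_T}{g}+C\mu B_T .
\]
On $\{\tau=T\}$ this follows from $y_T=g$ and \eqref{close}. On $\{\tau<T\}$ we have $B_T\ge1$, and every other term is bounded by $C\mu$. Inserting both bounds in \eqref{rep} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Part (a) consists of Lemmas~\ref{necP} and~\ref{necO}.

For (b), note that $\|\psi_t\|_\infty\le C\|\wt\Lambda_t\|_m$. By \eqref{mom}, the variable $\mu(1+\int_0^T\|\psi_t\|_\infty dt)$ is bounded in $L^2(\wt\PP)$. Lemma~\ref{compare}, the Cauchy--Schwarz inequality and Lemma~\ref{drift} give
\[
J(u)\le J(\mathfrak v)+C\big(\wt\E B_T^2\big)^{1/2}\le J(\mathfrak v)+C_m(\delta_m(h)+\eta).
\]
The sensor enters the constants only through Lemmas~\ref{state} and~\ref{adjlem}, with Sobolev indices at most $m+d+3$. Let $\eta\to0$ and take the infimum over $\mathfrak v$.

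Part (c) follows from (a), (b) and Lemma~\ref{value}.
\end{proof}

\section{Semilinear equations}\label{s6}

On a Gelfand triple $(V,K,V')$ of separable Hilbert spaces, consider
\begin{equation}\label{see}
\begin{gathered}
dx_t=[A(t)x_t+b(t,x_t,u_t)]\,dt+\sigma(t,x_t)\,dW_t,\qquad x_0\in K,\\
J(u)=\E\Big[\int_0^Tf(t,x_t,u_t)\,dt+g(x_T)\Big].
\end{gathered}
\end{equation}
In this section $\ip\cdot\cdot$ is the scalar product of $K$, and $\sigma$ takes values in the Hilbert--Schmidt operators from $\ell^2$ to $K$. All data are deterministic and measurable. We assume the following.

\smallskip\noindent
(iii) The operators $A(t):V\to V'$ are uniformly bounded, and $2\ip{A(t)x}{x}+\alpha|x|_V^2\le\lambda|x|^2$ for some $\alpha,\lambda>0$.

\smallskip\noindent
(iv) The maps $b,\sigma,f,g$ are continuous in the control and bounded at $x=0$. Their Fr\'echet derivatives in $x$ are bounded and Lipschitz in $x$, uniformly in the other variables.

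\smallskip\noindent
(v) For each $t$, the functions
\[
\epsilon_n(t,x)=\sup_{v,v'\in U}\big|\big(I+n\,\sigma\sigma^*(t,x)\big)^{-1}\big(b(t,x,v)-b(t,x,v')\big)\big|
\]
tend to zero uniformly on bounded subsets of $V$.

\smallskip
Assumption (v) says that the noise approximately spans the control directions. It holds if $V\subset K$ is compact, every $\sigma(t,x)$ has dense range, and every set $b(t,x,U)$ is relatively compact. Indeed, $\epsilon_n(t,\cdot)$ is then continuous on $K$ and decreases to zero, so Dini's theorem applies. The drift need not belong to the range of $\sigma$.

The equation of \cite{Al12} has the form \eqref{see} when its data are deterministic, its martingale is a Wiener process and its noise coefficient is uncontrolled.

Put $F(t,x,v,y)=f(t,x,v)+\ip{b(t,x,v)}{y}$. The adjoint equation is
\[
dy=-\big[A^*y+\nabla_x\big(F(t,x,u,y)+\ip{\sigma(t,x)}{z}_{HS}\big)\big]dt+z\,dW+dN,\qquad y_T=\nabla g(x_T).
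\]
As in Lemma~\ref{adjlem}, it has a unique solution, and $|y_t|\le C$. The remaining cost
\[
Y_t=\E\Big[\int_t^Tf(s,x_s,u_s)\,ds+g(x_T)\,\Big|\,\F_t\Big]
\]
satisfies $|Y_t|\le C(1+|x_t|)$. It has a decomposition $dY=-f\,dt+\zeta\cdot dW+dN^0$, with $N^0$ orthogonal to $W$. Our conditions now read
\begin{gather}
F(t,x_t,u_t,y_t)=\min_{v\in U}F(t,x_t,v,y_t)\quad\text{a.e.},\tag{P$'$}\\
\zeta_t=\sigma(t,x_t)^*y_t\quad\text{a.e.}\tag{O$'$}
\end{gather}
For Zakai's equation $Y=\ip\rho y$, and \eqref{prod} shows that (O$'$) is the same as (O).

\begin{thm}\label{semi}
Under (iii)--(iv), every optimal control satisfies (P$'$) and (O$'$). Under (iii)--(v), every control satisfying (P$'$) and (O$'$) is optimal.
\end{thm}

\begin{proof}
Lemma~\ref{value} holds for \eqref{see}, with the same proof.

\emph{Necessity.} Let $x'$ solve \eqref{see} with a control $u'$ and the additional drift $-\eps\sigma(t,x')c$, where $c$ is bounded and predictable. We consider two cases. In the first, $c=0$ and $u'=u$ outside a time interval of length $\eps$. In the second, $u'=u$.

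In both cases $\E\sup_t|x'_t-x_t|^4\le C\eps^4$. Let $\Phi'$ and $\Phi$ be the random total costs of $(x',u')$ and $(x,u)$. It\^o's formula for $\ip{y}{x'-x}$ and Taylor's formula give
\begin{equation}\label{exp}
\E\Phi'-\E\Phi=\E\int_0^T\big[F(t,x,u',y)-F(t,x,u,y)-\eps\,c\cdot\sigma^*y\big]dt+O(\eps^2).
\end{equation}
The remainder containing $z$ is bounded by $C\,\E\int\|z\|_{HS}|x'-x|^2dt$, which is $O(\eps^2)$ by the fourth moment estimate. The first case yields (P$'$) exactly as in Lemma~\ref{necP}.

In the second case, $x'$ is the state of $u$ on the basis $(\PP^{\eps c},W^{\eps c})$. Hence $\E[\mathcal E_T^{\eps c}\Phi']\ge\E\Phi$. Since $\Phi=Y_0+\int_0^T\zeta\cdot dW+N^0_T$, we have
\[
\E\big[(\mathcal E^{\eps c}_T-1)\Phi'\big]=\eps\,\E\int_0^Tc\cdot\zeta\,dt+O(\eps^2).
\]
Adding \eqref{exp} gives $\eps\,\E\int_0^Tc\cdot(\zeta-\sigma^*y)\,dt\ge-C\eps^2$ for both signs of $\eps$. This proves (O$'$).

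\emph{Sufficiency.} Fix a step strategy $\mathfrak v$. Interval by interval on its partition, define $v=\mathfrak v(W^\gamma)$ and
\[
\psi_t=b(t,x_t,v_t)-b(t,x_t,u_t),\qquad
\gamma_t=1_{\{|x_t|\le n\}}\,n\sigma^*(I+n\sigma\sigma^*)^{-1}\psi_t,
\]
with $\sigma=\sigma(t,x_t)$. The process $\gamma$ is bounded. The residual $r=\sigma\gamma-\psi$ satisfies $|r_t|\le C(1+|x_t|)$, and $|r_t|\le\epsilon_n(t,x_t)$ when $|x_t|\le n$. Under $\wt\PP=\PP^\gamma$,
\begin{equation}\label{steer}
dx=[Ax+b(t,x,v)+r]\,dt+\sigma(t,x)\,dW^\gamma .
\end{equation}
Hence $\wt\E[\sup_t|x_t|^4+\int_0^T|x_t|_V^2dt]\le C$, uniformly in $n$. For fixed $R$ and large $n$, it follows that
\[
\wt\E\int_0^T|r_t|^2dt\le\int_0^T\sup_{|x|_V\le R}\epsilon_n(t,x)^2\,dt+\frac CR .
\]
By (v) and dominated convergence, the left side tends to zero as $n\to\infty$.

By (O$'$), the drift of $Y$ under $\wt\PP$ is $-f(t,x,u)+\ip{y}{\psi+r}$. By (P$'$), this is at least $-f(t,x,v)-C|r|$. The local martingale part is dominated by a multiple of $1+\sup_t|x_t|$. Therefore
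\[
J(u)\le\wt\E\Big[\int_0^Tf(t,x_t,v_t)\,dt+g(x_T)\Big]+C\,\wt\E\int_0^T|r_t|\,dt .
\]
By \eqref{steer} and the energy estimate, the first term differs from $J(\mathfrak v)$ by at most $C(\wt\E\int_0^T|r|^2dt)^{1/2}$. Letting $n\to\infty$ gives $J(u)\le J(\mathfrak v)$, so $u$ is optimal.
\end{proof}

In finite dimensions, non-degenerate noise gives uniqueness for Lipschitz forward--backward systems \cite{De}. One might therefore expect (O$'$) to be redundant. The next result shows that it is not. In the construction, each decision is made indifferent to first order by two later decisions.

\begin{thm}\label{counter}
There is a problem satisfying (iii)--(v) in which a non-optimal control satisfies (P$'$). In it, $U=[-1,1]$, the noise is additive with injective covariance, the drift and the cost are linear in the control, and every $x$-derivative of the cost is bounded.
\end{thm}

\begin{proof}
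\emph{The problem.} Take $V=K=\ell^2$, $A=0$, $x_0=0$, $g=0$ and $T=1$. Put $s_j=1-1/(j+1)$ and $I_j=(s_{j-1},s_j]$. For $2^n\le j<2^{n+1}$ put
\[
w_j=e^{-n^3},\qquad k_j=4^{n+3}e^{(n+1)^3-n^3}.
\]
The coordinates of the state follow
\[
dx_j=1_{I_j}(t)\,u_t\,dt+k_j^{-1}dW_j .
\]
We have $\sum k_j^{-2}<\infty$, and (v) holds because $\epsilon_l(t,x)=2/(1+lk_j^{-2})$ for $t\in I_j$.

Call $2j$ and $2j+1$ the children of $j$, and let $\tau_{2j}=\cos$ and $\tau_{2j+1}=\sin$. Put $m_1=1$, and for a child $i$ of $j$ put
\[
m_i(t,x)=e^{-(s_i-t)/2}\,\tau_i(k_jx_j).
\]
The running cost is $f(t,x,v)=v\,w_i\,m_i(t,x)$ for $t\in I_i$. Its $x$-derivative of order $p$ is bounded by $w_ik_j^p$, which is bounded in $n$ for each $p$. Thus (iii)--(v) hold.

We write $m_i(t)=m_i(t,x_t)$. After time $s_j$, the process $k_jx_j$ is a Brownian motion. Hence, for each child $i$ of $j$, both $m_i(t)$ and $e^{t/2}\tau_i'(k_jx_j(t))$ are martingales on $[s_j,1]$.

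\emph{The control.} Let $u$ take the value $u_i$ on $I_i$, where $u_1=1$ and, for a child $i$ of $j$,
\[
u_i=-\frac{w_j\,m_j(s_j)}{k_j\,w_i\,|I_i|}\;e^{(s_i-s_j)/2}\,\tau_i'\big(k_jx_j(s_j)\big).
\]
This variable is $\F_{s_j}$-measurable. Since $|I_i|\ge4^{-(n+2)}$, we have $|u_i|\le e^{1/2}/4<1$. So $u$ is admissible.

The adjoint process is $y_j(t)=\E[\int_t^1\partial_{x_j}f\,ds\mid\F_t]$, and only the children of $j$ contribute to it. The martingale property and $\sin^2+\cos^2=1$ give
\[
y_j(s_j)=\sum_{i=2j}^{2j+1}k_jw_i|I_i|\,u_i\,e^{-(s_i-s_j)/2}\,\tau_i'\big(k_jx_j(s_j)\big)=-w_jm_j(s_j).
\]
Both $y_j$ and $m_j$ are martingales on $I_j$, so $y_j=-w_jm_j$ there. Thus, for $t\in I_j$,
\[
F(t,x_t,v,y_t)=v\,\big(w_jm_j(t)+y_j(t)\big)=0\quad\text{for all }v,
\]
and (P$'$) holds.

\emph{The cost.} The expected cost on $I_{2j}\cup I_{2j+1}$ is
\[
\sum_{i=2j}^{2j+1}w_i|I_i|\,\E[u_im_i(s_j)]
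=-\frac{w_j}{k_j}\,\E\Big[m_j(s_j)\sum_{i=2j}^{2j+1}(\tau_i\tau_i')\big(k_jx_j(s_j)\big)\Big]=0 .
\]
Therefore $J(u)=|I_1|=1/2$, whereas the zero control has cost $0$.
\end{proof}

\section{Examples and limits}\label{s7}

The first example shows that Theorem~\ref{main}(c) needs a hypothesis on the sensor.

\begin{exa}
Let $d=1$, $U=[-1,1]$ and $L=\frac12\partial^2+v\partial$. Take
\[
f=0,\qquad g=\cos2\pi x,\qquad \rho_0=1+\tfrac12\cos2\pi x,\qquad h_j=2^{-j}\cos2\pi jx .
\]
For $u=0$ the state is even, $y_t=e^{-2\pi^2(T-t)}g$ and $z=0$. Hence $\ip{\rho_t}{\partial y_t}=0$, so (P) and (O) hold. A constant control $v$ costs $\frac14e^{-2\pi^2T}\cos2\pi vT$, so $u=0$ is not optimal. If the channels $\eps2^{-j}\sin2\pi jx$ are added, with any $\eps>0$, then (P) and (O) become sufficient.
\end{exa}

The second example shows that the two conditions need not be sufficient when the original control enters the martingale part.

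\begin{exa}
Let $U=\{1,2\}\times\{-1,1\}$, $T=1$ and $x_0=0$. Take the scalar equation $dx=u^1dW$, no terminal cost, and the running cost
\[
f=(1-t)\,v^2x+k(t)(v^1-1),\qquad v=(v^1,v^2).
\]
Here $k(t)=-\phi_{xx}(t,0)$, with $\phi(t,x)=-\int_t^1(1-s)\,\E|x+W_{s-t}|\,ds$. Note that $k(0)>0$ and $-k(t)\le\phi_{xx}(t,x)\le0$.

For $u_t=(1,-\operatorname{sgn}x_t)$ we have $Y=\phi$, $y=\phi_x$ and $z=\phi_{xx}$, evaluated at $(t,x_t)$. Thus (O$'$) holds. Also $u_t$ minimizes $f+v^1z$, which is the maximum condition of \cite{Al12}. However, using $u^1=2$ on $[0,\eps]$, with the same feedback for $u^2$, changes the cost by
\[
\E\int_0^\eps\Big(k(t)+\frac32\phi_{xx}(t,x_t)\Big)dt=-\frac{k(0)}2\,\eps+o(\eps)<0 .
\]
\end{exa}

Theorem~\ref{counter} concerns the class \eqref{see}. We do not know whether (O) can be omitted for Zakai's equation itself when the sensor is resolving.

\end{document}
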